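# Subscription Equilibria and Profit in Random and Tree-Like Regular Gossip Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a server that sells updates to users who subscribe only when gossip cannot keep their version age low enough. We ask whether the network determines the server's revenue, or whether revenue depends on which equilibrium the users select. We answer this for random and locally tree-like $d$-regular networks with $d\ge3$ and gossip probability $0<p<1$. The number of users tends to infinity first, and the tolerated gossip delay $\tau$ second. The results cover all pure equilibria, and all mixed equilibria of the game with capped delays, which always exist.

On a random regular network, with high probability every equilibrium has subscriber fraction $(1+o(1))\rho_\tau$, where $\rho_\tau$ is given by a scalar recursion. No $d$-regular network has an equilibrium with an asymptotically smaller fraction.

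For arbitrary locally tree-like regular networks there is a sharp threshold. Put $b=d-1$ and $\mu=1-p+pb$. If $b^{pb}\ge\mu^{2\mu}$, every equilibrium has fraction $\mu^{-\tau+o(\tau)}$. Otherwise, some networks of large girth have pure equilibria whose subscriber counts differ exponentially in $\tau$, and we find the exact exponent of the largest possible fraction.

## I. Introduction

An event is updated with probability $p_e$ in each timeslot, and a server samples it with probability $\beta$ per slot. The $n$ users who follow the event form an undirected graph $G$. In every slot, each user sends its version to each neighbor independently with probability $p$, and a receiver keeps the newest version it has seen. A user's version age [3] is the number of versions by which it lags the event.

Subscribers receive the server's version in every slot. A user subscribes exactly when its expected age would otherwise be at least $L$ times that of a subscriber, where $L>1$. The server moves first, choosing $\beta$ to maximize the subscriber fraction $F$ minus a sampling cost $K(\beta)$.

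Kaswan, Bastopcu, Ulukus, Etesami and Başar introduced this game for directed lines, directed trees and stars [2]. In [1] they analyzed two bidirectional topologies. On the line, the densities of periodic equilibria range over a factor of about two. On the complete graph, the number of subscribers is unique. Where equilibria differ, both papers assume that users select the one the server prefers. This leaves two questions about networks of intermediate connectivity: how many users subscribe, and when is that number independent of the selection?

We study $d$-regular networks with fixed $d\ge3$ and $0<p<1$. The tolerated delay is $\tau=(L-1)(1+1/\beta)$, and we let $n\to\infty$ before $\tau\to\infty$. An equilibrium is either pure, as in [1], or a mixed equilibrium of the game with delays capped at $\lceil\tau^3\rceil$. Write $b=d-1$ and $\mu=1-p+pb$.

- **Random networks (Theorem 1).** With high probability, all equilibria have $F=(1+o(1))\rho_\tau$ for an explicit $\rho_\tau=\Theta(\mu^{-\tau})$. The lower bound holds on every $d$-regular network.
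- **Locally tree-like networks (Theorem 2).** All equilibria on all such networks have the same exponential order in $\tau$ if and only if $b^{pb}\ge\mu^{2\mu}$. This condition never holds for $d\le5$. For $d\ge6$ it holds exactly when $p$ is at most a critical value $p_c(d)>0$. When it fails, we determine both extreme exponents.

We do not decide whether random regular networks have pure equilibria. Theorem 1 applies to any that exist, and mixed equilibria always do.

With reliable links, $p=1$, equilibria are maximal independent sets in a power of $G$, as in the public goods model of [4]. Statistical physics calculations find a whole interval of densities for maximal independent sets of random graphs [5]. Unreliable links behave differently because updates arrive over exponentially many routes, each of which is rarely fast.

Maranzatto and Michelen [6] identified gossip age with a first-passage time in continuous time. Branching approximations for passage times between typical vertices of random graphs are also well known [7]. Here the estimates must hold simultaneously for all subscriber sets, including those adapted to the graph. For this we use Talagrand's inequality for permutations [8] and a finite form of the tree argument of Lyons and Pemantle [9].

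## II. Age Analysis and Equilibrium Conditions

Throughout, $C$ and $c$ are positive constants depending only on $d$, $p$ and any fixed auxiliary parameters.

### A. Average Age as a Passage Time

Give the links independent geometric times on $\{1,2,\dots\}$ with parameter $p$. Let $T(v,S)$ be the least total time of a path from $v$ to the set $S$. A subscriber has average age $x_{\rm sub}=p_e(1+1/\beta)$ [1].

**Lemma 1.** *If $S$ is the subscriber set, a user $v\notin S$ has average age $x_{\rm sub}+p_e\,\mathbb E T(v,S)$.*

*Proof.* We use the time reversal of [6]. Let $A_j$ be the set of users whose content at time $t-j$ can reach $v$ by time $t$. At each backward step, every link leaving $A_j$ is crossed independently with probability $p$. By memorylessness, the first $j$ for which $A_j$ meets $S$ has the law of $T(v,S)$.

All subscribers hold the same version, and no user holds a newer one. So $v$ holds the version that subscribers held $j$ slots earlier. This delay is independent of the event and of the sampling, and each slot contributes $p_e$ event updates on average. Let $t\to\infty$. ∎

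For a fixed set $S$, the delay $T=T(v,S)$ satisfies $\mathbb P(T>t+t')\le\mathbb P(T>t)\mathbb P(T>t')$, since the exploration can be restarted from $v$ at time $t$. Hence

$$\mathbb ET\le \mathbb E[T\wedge t]+\mathbb P(T>t)\,\mathbb ET. \tag{1}$$

### B. Equilibria of the Users

Write $T_v=T(v,S\setminus\{v\})$. By Lemma 1, the AC-stable sets of [1] are the sets $S$ such that $v\in S$ if and only if $\mathbb ET_v\ge\tau$. We call them *pure equilibria*.

In a mixed profile $q$, each user $v$ subscribes independently with probability $q_v$, and $F(q)=n^{-1}\sum_vq_v$. An empty subscriber set gives infinite age, so we cap delays:

$$H=\lceil\tau^3\rceil,\qquad D_v=\mathbb E[T_v\wedge H].$$

A *mixed equilibrium* is a Nash equilibrium of the finite game in which subscribing costs $\tau$ and not subscribing costs $D_v$. One exists by Nash's theorem.

Equilibria of both kinds satisfy

$$q_v<1\ \Longrightarrow\ D_v\le\tau, \tag{2}$$

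$$q_v>0\ \Longrightarrow\ D_v\ge\tau-1/\tau. \tag{3}$$

Only (3) for pure equilibria needs proof. If a subscriber has $D_v<\tau$, then $\mathbb P(T_v>H)<\tau^{-2}$. So $\mathbb ET_v$ is finite, and (1) gives $D_v\ge(1-\tau^{-2})\tau$.

Lowering $q$ increases all delays and therefore preserves (3).

### C. The Regular Tree

Let $\mathbb T_v$ be the $d$-regular tree of non-backtracking walks from $v$. Give its links independent geometric times. Let each non-root vertex subscribe independently, with the probability that $q$ assigns to the walk's endpoint. Denote the root's delay by $\tilde T_v$, and put $\tilde D_v=\mathbb E[\tilde T_v\wedge H]$. Then

$$\tilde D_v\le D_v,\quad\text{with equality if the radius-$H$ ball at $v$ has no cycle.} \tag{4}$$

For the inequality, map each user reached in $G$ to a walk by which it was first reached. Links leaving the reached set correspond to distinct uncrossed tree links, so the exploration of $G$ can be coupled inside that of $\mathbb T_v$.

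Let $Z_t$ count the tree links leaving the set reached by time $t$. In each slot, such a link is replaced by $b$ links with probability $p$. Thus $Z_t$ is a branching process with mean offspring $\mu$, bounded offspring and no deaths. By [10],

$$W_t:=\frac{Z_t}{(b-1)\mu^t}\longrightarrow W>0\quad\text{almost surely.}$$

The number of non-root vertices reached is $N_t=(Z_t-d)/(b-1)$.

A given vertex at depth $k$ is reached by time $t$ with probability $w_t(k)=\mathbb P(\mathrm{Bin}(t,p)\ge k)$. Define $I(z)=0$ on $[0,p]$, and

$$I(z)=z\ln\frac zp+(1-z)\ln\frac{1-z}{1-p}\quad(p\le z\le1),\qquad g(z)=z\ln b-I(z).$$

The function $g$ is concave, with unique maximum $\lambda:=\ln\mu$ at $\alpha:=pb/\mu\in(p,1)$.

Fix $a\in(p,\alpha)$. The estimate $\mathbb EN_t\le C\mu^t$ and the Chernoff bound $w_t(k)\le e^{-tI(k/t)}$ give

$$\sum_k b^kw_t(k)\le C\mu^t,\qquad \sum_{k\le at}b^kw_t(k)\le C\mu^te^{-ct},\qquad \max_{k>at}w_t(k)\le e^{-ct}. \tag{5}$$

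Now let every vertex subscribe with the same probability $\rho$. Conditioning on the first slot shows that the root's delay exceeds $t$ with probability $u_t^d=\mathbb E(1-\rho)^{N_t}$, where

$$u_0=1,\qquad u_{t+1}=(1-p)u_t+p(1-\rho)u_t^b. \tag{6}$$

The mean delay $\Phi(\rho)=\sum_{t\ge0}u_t^d$ is continuous and strictly decreasing in $\rho$, and it diverges as $\rho\to0$. For large $\tau$, **define $\rho_\tau$ by $\Phi(\rho_\tau)=\tau$.**

**Lemma 2.** *Let $\rho\to0$ and $t_\rho=\lceil\lambda^{-1}\ln(1/\rho)\rceil$.*

*(a) For each fixed integer $j$ and $t=t_\rho+j$, we have $u_t^d=\mathbb Ee^{-\rho\mu^tW}+o(1)$.*

*(b) For $j\ge0$, both $1-u_{t_\rho-j}^d$ and $u_{t_\rho+j}^d$ are at most $Ce^{-cj}$.*

*(c) We have $\Phi(\rho)=t_\rho+O(1)$, so $\rho_\tau=\Theta(e^{-\lambda\tau})$. For each $\epsilon>0$, the difference $\Phi(\rho)-\Phi((1+\epsilon)\rho)$ is bounded away from zero.*

*Proof.* Part (a) follows from $N_t/\mu^t\to W$.

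For (b), first note that $1-u_t^d\le\rho\,\mathbb EN_t\le C\rho\mu^t$. Next, (a) gives $u_{t_\rho}\le1-c$. Since (6) implies $u_{t+1}\le u_t(1-p+pu_t)$, the sequence decays geometrically from that time on.

Summing (b) gives the first part of (c). The difference in (c) is a sum of nonnegative terms, and by (a) its term at $t=t_\rho$ is bounded away from zero. ∎

## III. Random Regular Networks

We first prove a lower bound that needs no randomness in the network.

**Lemma 3.** *Fix $\epsilon\in(0,1)$. For all sufficiently large $\tau$, every equilibrium on every $d$-regular network has $F\ge(1-\epsilon)\rho_\tau$.*

*Proof.* Suppose that $F(q)\le\rho:=(1-\epsilon)\rho_\tau$, and let $v$ be a uniformly random user. At most $\rho n$ users have $q_v=1$. So (2) and (4) give

$$\mathbb E\tilde D_v\le\tau+H\rho=\tau+o(1). \tag{7}$$

Raise $q$ until $F(q)=\rho$, which preserves (7).

By regularity, a uniform non-backtracking walk of any given length from $v$ ends at a uniform user. The probability of reaching a tree vertex depends only on its depth, even conditionally on $Z_r$ for a fixed $r$. Thus the expected number of subscribers reached at each depth is $\rho$ times the expected number of vertices reached there. In particular,

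$$\mathbb P(\tilde T_v\le t)\le C\rho\mu^t. \tag{8}$$

Fix $j$ and $r$, and put $t=t_\rho+j$. By (5), a subscriber at depth at most $at$ is reached by time $t$ with probability $o(1)$. Let $Y$ count the deeper subscribers reached by that time.

Condition on $v$ and on the first $r$ slots. A vertex at depth $k>at$ then contributes to $Y$ with probability at most $w_t(k-r)=o(1)$. These events are increasing in the independent subscriptions and decreasing in the independent residual link times. Harris's inequality [11], which says that such events are positively correlated, gives

$$\mathbb P(Y=0\mid v,\text{first $r$ slots})\ge\exp\!\big(-(1+o(1))\,\mathbb E[Y\mid v,\text{first $r$ slots}]\big).$$

We also have $\mathbb E[Y\mid Z_r]\le\rho\,\mathbb E[N_t\mid Z_r]\le\rho\mu^tW_r$. Jensen's inequality, applied conditionally on $Z_r$, now yields

$$\mathbb P(\tilde T_v>t)\ge\mathbb Ee^{-\rho\mu^tW_r}-o(1).$$

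Since $r$ is arbitrary, Lemma 2(a) gives $\mathbb P(\tilde T_v>t)\ge u_t^d-o(1)$.

Sum this over $|j|\le J$. For earlier times use (8), and for later times use Lemma 2(b). Letting $J\to\infty$ gives $\mathbb E\tilde D_v\ge\Phi(\rho)-o(1)$. This contradicts (7) by Lemma 2(c). ∎

For the upper bound we use the configuration model, in which each user has $d$ half-links and all half-links are matched uniformly. The result is simple with probability bounded away from zero, and is then a uniform $d$-regular graph. With high probability, only $o(n)$ users are within any fixed distance of a cycle of bounded length [12].

For $\rho\in[\rho_\tau/H,\,2\rho_\tau]$, set

$$m=\lceil\rho n\rceil,\qquad r=\lceil\sqrt\tau\rceil,\qquad t=t_\rho+\lceil\ln^2\tau\rceil.$$

Then $t=\tau+O(\ln^2\tau)$ and $\rho\mu^t=e^{O(\ln^2\tau)}$.

Call $S$ *spread* if the non-backtracking walks of length at most $r$ starting in $S$ all end at different users. These walks form disjoint trees, which we call *cores*. Fix a set $S$ of size $m$, and condition on any choice of its cores. The remaining half-links are matched uniformly, forming the *outer links*.

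A *route* from $s\in S$ is a path of length in $(at,t]$ with three parts. It goes from $s$ to a leaf of its core. It then follows outer links, with no intermediate user in a core, to a leaf of another core. Finally it descends to that core's center.

A route is *fast* if its total time is at most $t$. The *load* of an outer link $e$ is

$$\Lambda(e)=\sum_{\text{routes }\Gamma\ni e}w_t(|\Gamma|),$$

which is the expected number of fast routes through $e$. A route is *light* if all its outer links have load at most $\tau^{-20}$.

Let $T_s^*$ be the least time of a light fast route from $s$, or $H$ if there is none. Let $D^*$ be the average of $T_s^*$ over $s\in S$ and over link times. It is a function of the outer matching.

**Lemma 4.** *For large $\tau$, $\limsup_{n\to\infty}\mathbb ED^*\le\Phi(\rho)+1/\tau$.*

*Proof.* The variable $T_s^*$ is bounded and depends on a bounded neighborhood of $s$, so we may compute in the local limit. There, each explored free half-link independently leads either to a leaf of a new core or to a new user outside the cores. Each core has $db^r$ free half-links, so the first alternative has probability $\pi$ with

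$$\rho b^r\le\pi\le\rho b^r(1+O(\rho b^r)).$$

Choose $\rho'$ with $1-(1-\rho')^{b^r}=\pi$. Then $\rho\le\rho'\le2\rho$.

Consider the regular tree with independent subscribers of density $\rho'$. Mark a vertex of depth greater than $r$ if it has a subscriber exactly $r$ levels below it. The marks are independent and have probability $\pi$. We can therefore identify the first marks along rays with the leaves of other cores. We continue each route from its mark to one such subscriber.

Let $T$ be the root's delay in this tree. Then $\mathbb ET\le\Phi(\rho)$, and Lemma 2(b) gives $\mathbb P(T>t)\le Ce^{-c\ln^2\tau}$.

A subscriber reached by time $t$ is the end of a fast route unless its depth is at most $at$, or another subscriber lies within distance $r$ of the path to it. By (5), the expected number of these exceptions is at most

$$C\rho\mu^t\big(e^{-ct}+t\rho b^r\big)\le e^{-c\tau}.$$

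It remains to bound loads. Condition on the presence of a route $\Gamma$ of length $k$. An outer link $e$ on it separates two pieces of lengths $i_0,j_0\ge r$. Every route through $e$ consists of $e$ and one half-route from each of its ends to a core center.

The two sides of $e$ are independent. On the first side, the expected number of half-routes of length $i$ is at most

$$\mathbf 1\{i=i_0\}+b^{i-r}\pi\le\mathbf 1\{i=i_0\}+2\rho b^i.$$

The same bound holds on the other side with $j_0$. Summing over both lengths and both orientations, (5) gives

$$\mathbb E[\Lambda(e)\mid\Gamma]\le2w_t(k)+C\rho\mu^t(b^{-i_0}+b^{-j_0})+Ct\rho^2\mu^t\le e^{-c\sqrt\tau}.$$

By Markov's inequality and a union bound over its links, $\Gamma$ fails to be light with conditional probability at most $e^{-c\sqrt\tau}$. Loads do not depend on link times, and the expected number of fast routes from $s$ is at most $C\rho\mu^t$. So all of them are light except with probability $e^{-c\sqrt\tau}$.

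Altogether, $T_s^*\le T$ except with probability $Ce^{-c\ln^2\tau}$. Since $T_s^*\le H$, the lemma follows. ∎

For a fixed set $S$, write $D_s(S)=\mathbb E[T(s,S\setminus\{s\})\wedge H]$, with the expectation over link times.

**Lemma 5.** *Fix a sufficiently large $\tau$ and $\rho\in[\rho_\tau/H,2\rho_\tau]$. With high probability as $n\to\infty$, every spread set $S$ with $|S|\ge\rho n$ satisfies*

$$\frac1{|S|}\sum_{s\in S}D_s(S)\le\Phi(\rho)+\frac4\tau. \tag{9}$$

*Proof.* Subsets of spread sets are spread, and removing subscribers increases delays. By averaging over subsets, it suffices to treat $|S|=m$.

Fix $S$ and its cores. Let $\mathcal A$ be the set of outer matchings that violate (9), and assume it is nonempty. Let $\mathcal B$ be the set of outer matchings with $D^*\le\Phi(\rho)+3/\tau$. Lemma 4 and Markov's inequality give $\mathbb P(\mathcal B)\ge\tau^{-3}$ for large $n$.

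Take $\mathcal M\in\mathcal B$, and break ties between routes by a fixed rule. For an outer link $e$, let $\phi(e)$ be the expected number of $s\in S$ whose best light fast route uses $e$. Then $\phi(e)\le\tau^{-20}$ and $\sum_e\phi(e)\le mt$, so

$$\|\phi\|_2^2\le mt\tau^{-20}. \tag{10}$$

Take any $\mathcal M'\in\mathcal A$, and give common links the same times. In $\mathcal M'$, user $s$ has capped delay at most $T_s^*$ unless its chosen route has lost a link. Therefore

$$H\sum_{e\in\mathcal M\setminus\mathcal M'}\phi(e)\ge m/\tau. \tag{11}$$

Generate the matching from a uniform ordering $\omega$ of the free half-links, by pairing positions $2i-1$ and $2i$. Talagrand's inequality [8, Theorem 5.1] states that

$$\mathbb P(\mathcal A)\,\mathbb E e^{\operatorname{dist}(\omega,\mathcal A)^2/16}\le1,\qquad 
\operatorname{dist}(\omega,\mathcal A)=\sup_{\xi\ge0,\ \|\xi\|_2=1}\ \min_{\omega'\in\mathcal A}\sum_{i:\,\omega_i\ne\omega_i'}\xi_i.$$

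For $\omega\in\mathcal B$, give both positions of each link $e$ the weight $\phi(e)/(\sqrt2\|\phi\|_2)$. An ordering whose matching omits $e$ differs from $\omega$ in at least one of these positions. By (10) and (11),

$$\operatorname{dist}(\omega,\mathcal A)^2\ge\frac{m\tau^{18}}{2H^2t}\ge m\tau^{10}.$$

Hence $\mathbb P(\mathcal A)\le\tau^3e^{-m\tau^{10}/16}$ for every choice of cores. There are only $\binom nm\le(e/\rho)^m\le e^{Cm\tau}$ choices of $S$, so a union bound finishes the proof. ∎

**Theorem 1.** *Let $d\ge3$, $0<p<1$ and $0<\epsilon<1$. There is $\tau_0$ such that, for each fixed $\tau\ge\tau_0$, the following holds with probability tending to one as $n\to\infty$ with $dn$ even. Every pure or mixed equilibrium on a uniformly random $d$-regular network satisfies*

$$(1-\epsilon)\rho_\tau\le F\le(1+\epsilon)\rho_\tau.$$

*Proof.* The lower bound is Lemma 3. For the upper bound, assume the conclusion of Lemma 5 for both $\rho_1=(1+\epsilon/2)\rho_\tau$ and $\rho_2=\rho_\tau/H$.

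Suppose that an equilibrium violates the bound. Scale it down to a profile $q$ with $F(q)=(1+\epsilon)\rho_\tau$, which still satisfies (3). Define

$$\Sigma(S)=\sum_{s\in S}\big(D_s(S)-\tau+1/\tau\big).$$

When $S$ is drawn from $q$, independence and (3) give $\mathbb E\Sigma(S)\ge0$. The size of $S$ has variance at most $n$, and $|\Sigma|\le Hn$. So some fixed set $S$ has

$$|S|=(1+\epsilon)\rho_\tau n+o(n),\qquad\Sigma(S)\ge-o(n). \tag{12}$$

Remove the $o(n)$ members whose radius-$r$ balls contain cycles. Also remove all members within distance $2r$ of another member. Each member of the second kind has $D_s(S)\le2r/p$, and so contributes at most $-\tau/2$ to $\Sigma(S)$. The remaining set $S'$ is spread, and $D_s(S)\le D_s(S')$ on it.

If $|S'|\ge\rho_1n$, then (9) and Lemma 2(c) give $\Sigma(S)\le-c\rho_\tau n+o(n)$. This contradicts (12).

Otherwise, the removed members contribute at most $-\epsilon\tau\rho_\tau n/4+o(n)$. If $|S'|<\rho_2n$, then $S'$ contributes at most $H\rho_2n=\rho_\tau n$. If not, (9) bounds its contribution by

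$$2\rho_\tau n\big(\Phi(\rho_2)-\tau+1\big)\le C\rho_\tau n\ln\tau.$$

For large $\tau$, both cases contradict (12). ∎

This reduces the server's problem to a scalar one. Suppose that it chooses from a finite menu of sampling rates, each with $\tau(\beta)\ge\tau_0$. With high probability, its utility at each rate is within $\epsilon\rho_{\tau(\beta)}$ of

$$\rho_{\tau(\beta)}-K(\beta),$$

whichever equilibrium follows. The rate corresponding to a target fraction $\rho$ is $\beta^*(\rho)=\big(\Phi(\rho)/(L-1)-1\big)^{-1}$, when this lies in $(0,1]$.

## IV. Locally Tree-Like Networks

A sequence of $d$-regular networks is *locally tree-like* if, for each fixed radius, the fraction of users whose ball of that radius contains a cycle tends to zero. Define

$$\kappa=\max_{0\le z\le1}\min\Big\{\frac z2\ln b,\ g(z)\Big\},\qquad
\kappa'=\max_{0\le z\le1}\min\Big\{\frac{z+p}2\ln b,\ g(z)\Big\}.$$

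The threshold condition is

$$\alpha\ln b\ge2\lambda,\qquad\text{equivalently}\qquad b^{pb}\ge\mu^{2\mu}. \tag{13}$$

If (13) holds, taking $z=\alpha$ gives $\kappa=\lambda$. If it fails, put

$$z^*=\max\{z\le1:g(z)\ge\tfrac z2\ln b\}>\alpha.$$

Since $g$ is strictly decreasing on $[\alpha,1]$, we then have $\kappa=\frac{z^*}2\ln b\le g(z^*)$. Taking $z$ slightly below $z^*$ shows that $\kappa<\kappa'\le\lambda$.

The next lemma, a finite form of the argument in [9], says that a well-distributed set of subscribers is reached quickly. For a set $U$ of tree vertices, let $q(U)$ be its total subscription probability. Let $U_y$ be its part at or below a vertex $y$ of depth $|y|$.

**Lemma 6.** *Fix $z\in(0,1]$ and $\sigma>I(z)/z$. Suppose that $U$ lies at depth $k$, where $1\le k\le\tau$, and that*

$$q(U)\ge e^{\sigma k+\sqrt\tau/2},\qquad q(U_y)\le\tau^3e^{-\sigma|y|}q(U)\quad\text{for all }y.$$

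*Then the root's delay is at most $k/z+C\sqrt\tau$ with probability $1-O(e^{-c\sqrt\tau})$.*

*Proof.* Choose $\sigma_0\in(I(z)/z,\sigma)$. By the binomial large deviation estimate, there is a constant $B$ such that $B$ consecutive links take total time at most $B/z$ with probability $\chi\ge e^{-\sigma_0B}$.

Choose $r\le\sqrt\tau+B$ such that $k-r$ is a nonnegative multiple of $B$, and either $r\ge\sqrt\tau$ or $r=k$. By a Chernoff bound and a union bound, all vertices at depth $r$ are reached by time $C\sqrt\tau$, except with probability $e^{-\sqrt\tau}$.

Divide the remaining levels into blocks of $B$ links. Let $Y$ count the subscribers in $U$ for which every block on the path takes time at most $B/z$. Then

$$\mathbb EY\ge q(U)e^{-\sigma_0k}\ge e^{\sqrt\tau/2}.$$

Consider two distinct vertices of $U$ whose last common ancestor has depth $i$. If $i\le r$, their indicators are independent. If $i>r$, their joint probability is at most the product of their probabilities times $\chi^{-\lceil(i-r)/B\rceil}\le e^{\sigma_0i}$.

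The pairs with a given $i$ have total weight $\sum q_yq_{y'}\le\tau^3e^{-\sigma i}q(U)^2$. Hence

$$\frac{\operatorname{Var}Y}{(\mathbb EY)^2}\le\frac1{\mathbb EY}+\tau^3\sum_{i\ge\sqrt\tau}e^{-(\sigma-\sigma_0)i}=O(e^{-c\sqrt\tau}).$$

Chebyshev's inequality gives $Y>0$ with the required probability. ∎

**Lemma 7.** *Fix $\epsilon>0$, and let $\tau$ be sufficiently large. On any $d$-regular network, a profile with $\tilde D_s\ge\tau-1$ whenever $q_s>0$ has $F(q)\le e^{-(\kappa-\epsilon)\tau}$.*

*Proof.* Let $z$ attain the maximum defining $\kappa$. Since $g(z)>0$, we can choose $\sigma\in(I(z)/z,\ln b)$. For a small $\eta>0$, set

$$\gamma=\max\{0,2\sigma-\ln b\},\qquad J=\lfloor(1-\eta)z\tau/2\rfloor,\qquad M_i=i\,e^{\gamma i+\sqrt\tau}.$$

Give every non-backtracking walk a mass equal to the value of $q$ at its start. We prune walks by length. All walks of length one are *alive*. At length $i+1$, group the extensions of alive walks by their last directed link. Kill a group if its mass exceeds $M_{i+1}$, and declare all other extensions alive. Thus the alive walks of length $i$ ending in any one directed link have mass at most $M_i$.

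We claim that

$$F(q)\le2M_Jb^{1-J}. \tag{14}$$

Suppose not. All walks of length $J$ have total mass $F(q)ndb^{J-1}$, while the alive ones have mass at most $ndM_J$. So more than half of the mass is killed. Consequently there are a user $s$ with $q_s>0$ and a length $1\le\ell<J$ such that a uniform walk from $s$ is killed at step $\ell+1$ with probability at least $1/(2J)$. At least $b^\ell/(2J)$ walks of length $\ell$ from $s$ therefore have a killed extension.

Take one of them, and let $e$ be its last link. The killed group has mass greater than $M_{\ell+1}$, of which at most $M_\ell$ arrived through $e$. So the alive walks of length $\ell$ entering the same endpoint through the other $b$ links have total mass between

$$M_{\ell+1}-M_\ell\ge M_\ell/\ell\qquad\text{and}\qquad bM_\ell.$$

Append their reversals to the chosen walk. The results are non-backtracking. Doing this for every chosen walk gives a set $U$ at depth $2\ell$ of $\mathbb T_s$, with

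$$q(U)\ge\frac{b^\ell M_\ell}{2J\ell}\ge e^{2\sigma\ell+\sqrt\tau/2}.$$

Here we used $\ln b+\gamma\ge2\sigma$.

We check the second hypothesis of Lemma 6. If $1\le|y|\le\ell$, then

$$q(U_y)\le b^{\ell-|y|+1}M_\ell\le2bJ^2b^{-|y|}q(U).$$

Now let $|y|=2\ell-h$ with $0\le h<\ell$. The members of $U_y$ correspond to distinct alive walks of length $h+1$ that all end in the same directed link. Since $e^\gamma\le b$,

$$q(U_y)\le M_{h+1}\le2bJ^2\,b^{-\ell}e^{-\gamma(\ell-h)}q(U).$$

Moreover,

$$\ell\ln b+\gamma(\ell-h)=h\ln b+(\ell-h)(\ln b+\gamma)\ge\sigma(2\ell-h).$$

In both cases, $q(U_y)\le\tau^3e^{-\sigma|y|}q(U)$ for large $\tau$.

Lemma 6 now gives $\tilde D_s\le(1-\eta)\tau+C\sqrt\tau<\tau-1$, a contradiction. This proves (14).

The right side of (14) is $\exp(-J(\ln b-\gamma)+O(\sqrt\tau))$. As $\eta\downarrow0$ and $\sigma\downarrow I(z)/z$, the coefficient $\frac{(1-\eta)z}2(\ln b-\gamma)$ tends to $\min\{\frac z2\ln b,g(z)\}=\kappa$. ∎

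To attain this exponent, we generalize the periodic subscriber sets of [1]. An *$R$-layering* labels the users by $0,\dots,R$ so that:

- a user with label $0$ has $d$ neighbors with label $1$;
- a user with label $0<i<R$ has one neighbor with label $i-1$ and $b$ with label $i+1$;
- a user with label $R$ has one neighbor with label $R-1$ and $b$ with label $R$.

The users with label $0$ form a perfect code of radius $R$, whose density is $\Theta(b^{-R})$. Call a step between two users with label $R$ a *crossing*.

**Lemma 8.** *Suppose that (13) fails, and fix $\theta\in(\kappa,\kappa')$. Let $\tau$ be sufficiently large and $R=\lceil\theta\tau/\ln b\rceil$. In any $R$-layered network of girth greater than $2H+1$, the set $S$ of users with label $0$ is a pure equilibrium.*

*Proof.* By the girth assumption, delays up to $H$ can be computed on the tree.

*Subscribers.* A nontrivial non-backtracking walk from $s\in S$ to $S$ has length $k>2R$, and its last $R$ steps are forced descents. There are at most $db^{k-R-1}$ such walks of length $k$.

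Choose $\eta>0$ so small that $z':=2\theta/((1+\eta)\ln b)>z^*$, and put $t=\lfloor(1+\eta)\tau\rfloor$. Then $2R\ge z't$. If $z'\ge1$, we have $T_s>t$ surely. Otherwise,

$$\mathbb P(T_s\le t)\le2\sum_{2R<k\le t}b^{-R}e^{tg(k/t)}\le2t\exp\!\Big(t\big[g(z')-\tfrac{z'}2\ln b\big]\Big)\longrightarrow0.$$

In both cases $\mathbb ET_s>\tau$ for large $\tau$.

*Non-subscribers.* Let $v$ have label $i\ge1$. If $i<p\tau$, then $\mathbb ET_v\le i/p<\tau$. So assume that $i\ge p\tau$.

Since $\theta<\kappa'$, we can choose $z\in(0,1]$ and $\eta>0$ with

$$(1-\eta)z+p>\frac{2\theta}{\ln b},\qquad \ln b-\frac{\theta}{(1-\eta)z}>\frac{I(z)}z. \tag{15}$$

Put $h_0=\lfloor(1-\eta)z\tau\rfloor-R$. The first inequality gives $h_0>R-i$ for large $\tau$.

With probability $b/d\ge2/3$, a uniform non-backtracking walk from $v$ does not begin by descending. It then makes a crossing at step $R-i+1$. After any crossing, the gap to the next one is $2j+1$, where $j$ is the number of intervening descents. So the gap exceeds an integer $x$ with probability at most $b^{-x/2}$.

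Given the first crossing, the probability of no crossing at steps $h_0+1,\dots,h_0+6$ is at most $\sum_{x\ge6}b^{-x/2}<1/2$. Hence some step $h$ in this range is a crossing with probability at least $1/18$.

Extend each walk whose step $h$ is a crossing by $R$ descents. This gives a set $U$ of subscribers at depth $k=h+R$, with

$$|U|\ge b^h/18,\qquad |U_y|\le b^{h-\min\{|y|,h\}}\le18\,b^{-|y|h/k}|U|.$$

By the second inequality in (15), the limit of $(h/k)\ln b$ exceeds $I(z)/z$. Lemma 6 applies with $\sigma$ strictly between these two numbers. Thus $T_v\le(1-\eta)\tau+O(\sqrt\tau)$ with probability $1-o(1)$, and (1) gives $\mathbb ET_v<\tau$. ∎

**Theorem 2.** *Let $d\ge3$ and $0<p<1$.*

*(a) Fix $\epsilon\in(0,1)$ and a sufficiently large $\tau$. In all sufficiently late members of any locally tree-like $d$-regular sequence, every pure or mixed equilibrium satisfies*

$$(1-\epsilon)\rho_\tau\le F\le e^{-(\kappa-\epsilon)\tau}.$$

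*If (13) holds, then $\kappa=\lambda$, so all equilibria have $F=e^{-\lambda\tau+o(\tau)}$.*

*(b) If (13) fails, then $\kappa<\kappa'\le\lambda$, and both exponents in (a) are sharp. More precisely, there is a sequence of connected $d$-regular networks with girth tending to infinity and the following property. For every $\theta\in(\kappa,\kappa')$ and every sufficiently large fixed $\tau$, all sufficiently late members have a pure equilibrium with $F=\Theta(e^{-\theta\tau})$. They also have a mixed equilibrium with $F=(1+o(1))\rho_\tau$.*

*Proof.* The lower bound in (a) is Lemma 3. For the upper bound, set $q_v=0$ wherever the radius-$H$ ball contains a cycle. This preserves (3) and changes $F$ by an amount that vanishes along the sequence. By (4), we can apply Lemma 7 with $\epsilon/2$.

For (b), take $d$ copies of the depth-$R$ ball in the $d$-regular tree. Join each set of $d$ corresponding leaves into a clique. The result is a connected $d$-regular network with an $R$-layering, and layerings lift to covering graphs.

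Any finite collection of connected $d$-regular graphs has a common finite connected cover [13]. Every finite connected graph also has finite connected covers of arbitrarily large girth, because free groups are residually finite. So we can choose the $j$th network to have girth at least $j$ and an $R$-layering for every $R\le j$. Lemma 8 supplies the pure equilibria.

Finally, once the girth exceeds $2H+1$, the constant profile $q\equiv\rho$ has $D_v=\sum_{t<H}u_t^d$ at every user. By continuity and Lemma 2, this equals $\tau$ for some $\rho=(1+o(1))\rho_\tau$. Every user is then indifferent, so the profile is a mixed equilibrium. ∎

The function $pb\ln b-2\mu\ln\mu$ is strictly concave in $p$. It vanishes at $p=0$ and is negative at $p=1$. Its slope at zero is $b\ln b-2(b-1)$, which is positive exactly when $b\ge5$. Hence **(13) always fails for $d\le5$, while for $d\ge6$ it holds exactly on an interval $0<p\le p_c(d)$.** Substituting $p=x/\sqrt b$ gives $\alpha\ln b-2\lambda\to-2\ln x$ as $d\to\infty$, so $p_c(d)\sim d^{-1/2}$.

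## V. Numerical Values

Solving (13) with equality gives the following approximate thresholds.

| $d$ | 6 | 10 | 20 | 100 |
|---|---|---|---|---|
| $p_c(d)$ | 0.003 | 0.069 | 0.089 | 0.066 |

At a fixed $p$, high degree alone therefore does not remove multiplicity. The picture changes when each user sends one packet per slot on average, so that $p=1/d$. Then (13) becomes $d-1\ge(2-2/d)^4$, which holds exactly for $d\ge13$.

For the value $p=0.2$ used in [1] and degree $d=3$, we find $\kappa\approx0.155$ and $\kappa'=\lambda\approx0.182$. Suitable cubic networks of large girth have pure equilibria with every exponent strictly between $\kappa$ and $\lambda$. On a random cubic network, all equilibria have $F=(1+o(1))\rho_\tau=\Theta(1.2^{-\tau})$.

## VI. Conclusion

For $d\ge3$, $0<p<1$ and large delay tolerance, a large random regular network determines the server's revenue to relative error $o(1)$, whichever equilibrium the users select. That revenue is asymptotically the least possible at the given degree. For arbitrary locally tree-like regular networks, condition (13) marks exactly where selection can change revenue by an exponential factor.

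Two questions remain open. One is whether random regular networks have exact pure equilibria. The other is whether, under strict inequality in (13), the agreement of exponents in Theorem 2(a) improves to a ratio of $1+o(1)$.
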